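# THE ROBBINS–MONRO METHOD UNDER UNIFORM MIXING WITHOUT A RATE: AN EXACT WORST-CASE CONDITION FOR ALMOST SURE CONVERGENCE, AND ERROR BOUNDS FOR CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

We study the Robbins–Monro recursion ([19])

$$X_n=X_{n-1}-a_n\Phi_n(X_{n-1},Y_n)\tag{1.1}$$

with dependent observations $Y_n$. Let $\rho_n$ be the uniform dependence coefficient between two single observations at distance $n$. Let $\phi_n\ge\rho_n$ be the same coefficient between the whole past and the whole future.

Watanabe [21] proved almost sure convergence when $\Phi_n$ is affine in $x\in R^N$ with a nonnegative definite random matrix. His gains satisfy $\sum a_n^{8/7}<\infty$. His observations satisfy $\sum\rho_n^{1/2}<\infty$ and, apart from an initial segment, $\phi_{n_0}<1$ for one lag $n_0$. He raised the nonlinear case as the next problem (see also his later paper [22]). The difficulty is that $X_{n-1}$ depends on the whole past, whereas decay is assumed only for pairs.

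We solve the nonlinear problem for uniformly integrable noise, and show that no rate of decay is needed. There are two results, both in Hilbert space.

**Almost sure convergence** (Theorems 3.2 and 3.3). Suppose that $\phi_{n_0}<1$ and $\rho_n\to0$, or merely that $\phi_{n_0}<1/2$. Let the $\Phi_n$ satisfy the growth, one-sided continuity and mean stability conditions of Section 3, with a root that may move slowly. Let their random envelopes be stochastically dominated by an integrable variable $W\ge1$. Put

$$q(v)=\inf\{x\ge0:P(W>x)\le v\},\qquad q^*(v)=\int_v^1 q(u)\,\frac{du}{u},\qquad W^*=q^*(\zeta),$$

where $\zeta$ is uniform on $(0,1)$. For nonincreasing gains with $\sum a_n=\infty$, all these procedures converge almost surely **if and only if**

$$\sum_n P(a_nW^*>\varepsilon)<\infty\quad\text{for every }\varepsilon>0.\tag{1.2}$$

When (1.2) fails, a scalar linear procedure already diverges for a stationary Markov chain with $\phi_n\le2^{-n}$. Thus, in the worst case, arbitrarily slow mixing admits exactly the same gains as exponential mixing. Convergence also holds under the classical assumptions $\sum a_n=\infty$, $\sum a_n^2<\infty$ and bounded second moments of the envelopes.

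**Error bounds** (Theorem 3.4). For Lipschitz convex losses and identically distributed observations, the averaged stochastic subgradient method has expected excess risk $n^{-1/2+o(1)}$ whenever $\phi_n\to0$. If $\sum_j\phi_{2^j}^{1/2}<\infty$, the excess risk is $O(n^{-1/2})$, which is the optimal order for independent data. This covers every polynomial mixing rate, however slow. The bounds do not depend on the dimension, and the procedure needs no knowledge of the mixing.

Earlier convergence theorems for dependent data commonly use mixing rates or Markov structure ([4], [11], [12], [13]). For the gain $1/n$, ergodicity can suffice ([6]). For sums of a fixed function of a stationary $\phi$-mixing sequence, strong laws without a mixing rate are due to Peligrad [17]. For martingale noise, the relation between moments and gains is studied in [3] and [15]. We have not found the criterion (1.2) in the literature, even for Markov chains. The error bounds of [1], [5] and [14] involve mixing times or sums of mixing coefficients. For $\phi_n=n^{-\vartheta}$, they give exponents that tend to zero with $\vartheta$.

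Several tools are borrowed. The stopping arguments in Section 2 follow Iosifescu–Theodorescu [10] and Peligrad [16]. Their iteration along quantiles is in the spirit of Bagby–Kurtz [2]. The variance recursion in Lemma 2.4 is Ibragimov's [9]. Dyadic sums of conditional expectations appear in [18], comparison with earlier iterates in [20], and restarting in [7].

Section 2 contains the notation and four lemmas. Section 3 contains the main results. Section 4 returns to the two learning problems of [21].

## 2. Formulation and Preliminaries

Let $H$ be a separable real Hilbert space. The $Y_n$ take values in a Polish space $\mathcal S$ and need not be identically distributed. The maps $\Phi_n:H\times\mathcal S\to H$ are measurable, and $M_n(x)=E\Phi_n(x,Y_n)$.

**PROBLEM.** Follow a root, or an approximate root, $\theta_n$ of the unknown function $M_n$.

**PROCEDURE.** Choose a constant $X_0\in H$ and positive constants $a_n$, and use (1.1).

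Put $\mathcal F_t=\sigma(Y_k:k\le t)$, $\mathcal F^t=\sigma(Y_k:k\ge t)$ and

$$\phi(\mathcal A,\mathcal B)=\sup_{B\in\mathcal B}\operatorname{ess\,sup}|P(B\mid\mathcal A)-P(B)|,$$

$$\rho_n=\sup_t\phi(\sigma(Y_t),\sigma(Y_{t+n})),\qquad \phi_n=\sup_t\phi(\mathcal F_t,\mathcal F^{t+n}).$$

We use two dependence conditions.

**(C1)** There are $n_0\ge1$, $t_*\ge0$ and $\eta<1$ such that $\phi(\mathcal F_t,\mathcal F^{t+n_0})\le\eta$ for $t\ge t_*$.

**(C2)** Either $\rho_n\to0$, or (C1) holds with $\eta<1/2$.

The first is Watanabe's condition. Both hold if $\phi_n\to0$.

In this section we assume (C1) and take all times to be at least $t_*$. We write

$$\beta=(1-\eta)/2,\qquad\gamma=1-\beta/2.$$

The constants $K,K_1,K_2,C\ge1$ depend only on $n_0$ and $\eta$.

A sum $\sum_{k>t}g_k(X,Y_k)$ is called *frozen at $t$* if $X$ is $\mathcal F_t$-measurable and the real functions $g_k$ are jointly measurable. It is *centered* if $Eg_k(x,Y_k)=0$ for every fixed $x$.

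Since $\mathcal S$ is Polish, the regular conditional law of $(Y_k)_{k\ge s+m}$ given $\mathcal F_s$ is almost surely within total variation distance $\phi(\mathcal F_s,\mathcal F^{s+m})$ of its unconditional law. We may therefore apply the coefficient $\phi$ to future events that involve an $\mathcal F_s$-measurable parameter.

**LEMMA 2.1.** *Suppose that $|g_k|\le b$ and $E|\sum_{s<k\le N}g_k(x,Y_k)|\le v$ for every fixed $x$ and every $s\ge t$. Then a sum frozen at $t$ satisfies*

$$E\Big[\max_{t\le r\le N}\Big|\sum_{t<k\le r}g_k(X,Y_k)\Big|^2\ \Big|\ \mathcal F_t\Big]\le K^2(v+b)^2\quad a.s.$$

**PROOF.** Write $T_s$ for the sum over $s<k\le N$, and put $T_s^*=\max_{r\ge s}|T_s-T_r|$. Empty sums are zero. Let $z=v/\beta^2$.

First fix $x$. Markov's inequality gives $P(|T_s|>z)\le\beta^2$. Applying (C1) to $T_{r+n_0-1}$, we obtain

$$P(|T_r|\le z+n_0b\mid\mathcal F_r)\ge1-\eta-\beta^2\ge\beta.$$

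Splitting according to the first $r$ with $|T_s-T_r|>2z+n_0b$ yields

$$\beta\,P(T_s^*>2z+n_0b)\le P(|T_s|>z)\le\beta^2.$$

Now substitute $X$ for $x$. Since $T_s^*\le n_0b+T^*_{s+n_0-1}$, a second use of (C1) gives

$$P(T_s^*>2z+2n_0b\mid\mathcal F_s)\le\eta+\beta=1-\beta\qquad(s\ge t).$$

Put $c=2z+3n_0b$. At the first $r$ for which $|T_t-T_r|$ exceeds $lc$, it is at most $lc+b$. It can later exceed $(l+1)c$ only if $T_r^*>c-b$. Induction gives $P(T_t^*>lc\mid\mathcal F_t)\le(1-\beta)^l$, and the lemma follows. ∎

**LEMMA 2.2.** *Assume also (C2). For each $\varepsilon>0$ there is $L_\varepsilon<\infty$ such that every finite sum with $Eg_k(Y_k)=0$ and $|g_k|\le c_k$, $c_k>0$, satisfies*

$$E\Big|\sum g_k(Y_k)\Big|\le\varepsilon\sum c_k+L_\varepsilon\max c_k.$$

**PROOF.** Normalize so that $\sum c_k=1$, and put $b=\max c_k$.

Suppose that $\rho_n\to0$. Choose $l$ with $2\rho_n\le\varepsilon^2$ for $n\ge l$. The covariance of the terms $j<k$ is at most $2\rho_{k-j}c_jc_k$. The second moment of the sum is therefore at most $\varepsilon^2+2lb\le(\varepsilon+lb/\varepsilon)^2$.

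Suppose instead that $\eta<1/2$. Let $A$ be bounded, $\mathcal F_s$-measurable and of mean zero. Let $B$ be bounded and $\mathcal F^{s+n_0}$-measurable, with median $m$. By (C1),

$$P(A>c,\,B\le c)\ge(\tfrac12-\eta)P(A>c)\quad(c>m),$$

$$P(A\le c,\,B>c)\ge(\tfrac12-\eta)P(A\le c)\quad(c<m).$$

Integration in $c$ gives

$$E|A-B|\ge(\tfrac12-\eta)E|A-m|\ge\tfrac12(\tfrac12-\eta)E|A|.\tag{2.1}$$

Consider the step function on $[0,1]$ with values $g_k(Y_k)/c_k$ on consecutive intervals of lengths $c_k$. Let $A_I$ be its mean over a dyadic interval $I$, whose halves are $I_-$ and $I_+$. Fix an integer $d$. By Bessel's inequality for the Haar system, there is a generation $i<d$ over which the average of $E|A_{I_-}-A_{I_+}|$ is at most $2/\sqrt d$.

Deleting at most $n_0$ initial terms of $A_{I_+}$ changes it by at most $n_02^db$ and makes (2.1) applicable. Hence

$$E|A_I|\le\Big(\frac12+\frac{4}{1-2\eta}\Big)\big(E|A_{I_-}-A_{I_+}|+n_02^db\big).$$

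The given sum is the average of the $A_I$ over generation $i$. It remains to take $d$ large. ∎

The next inequality is the source of (1.2).

**LEMMA 2.3.** *Let $U_k\ge0$ be an integrable function of $Y_k$ for $t<k\le N$, and let $S=\sum U_k$. Suppose that the positive numbers $u_0,\dots,u_{J-1}$ satisfy*

$$\sum_kP(U_k>u_l)\le\beta\gamma^l/2\qquad(0\le l<J).$$

*Then*

$$P\Big(S>K_1\Big(ES+\sum_{l<J}u_l\Big)\Big)\le\gamma^J.$$

**PROOF.** The case $J=0$ is trivial. Otherwise put $u=\min u_l$ and

$$L_s=\max_{s\le r\le N}\sum_{s<k\le r}(U_k-4K\,EU_k),$$

with $L_s=0$ for $s\ge N$. We first show that

$$P(L_s>K_2u)\le\beta,\qquad K_2=K(4+18/\beta).\tag{2.2}$$

Outside an event of probability at most $\beta/2$, every $U_k$ equals $U_k\wedge u$. Cut $(s,N]$ into consecutive blocks, closing a block when its sum of $E(U_k\wedge u)$ reaches $u$. Each block sum of the $U_k\wedge u$ has mean at most $2u$. By Lemma 2.1, its second moment given the past of the block is at most $9K^2u^2$.

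Let $Z_i$ be the martingale obtained by conditionally centering these block sums. Outside the exceptional event, a sum in the definition of $L_s$ that ends in block $i$ is at most

$$Z_i+3Kui-4Ku(i-1)=Z_i-Kui+4Ku.$$

The Hájek–Rényi inequality for martingales gives

$$P\big(Z_i>Ku(i+18/\beta)\text{ for some }i\big)\le\sum_{i\ge1}\frac9{(i+18/\beta)^2}\le\frac\beta2.$$

This proves (2.2).

Let $x\ge0$, and let $r$ be the first time at which the sum defining $L_t$ exceeds $x$. If every $U_k$ is at most $u_l$, that sum stays at most $x+n_0u_l$ up to time $r+n_0-1$. In that case $L_t>x+(n_0+K_2)u_l$ forces $L_{r+n_0-1}>K_2u$. By (C1) and (2.2), the last event has probability at most $1-\beta$ given $\mathcal F_r$. Therefore

$$P(L_t>x+(n_0+K_2)u_l)\le(1-\beta)P(L_t>x)+\beta\gamma^l/2.$$

By induction, $P(L_t>(n_0+K_2)\sum_{l<J}u_l)\le\gamma^J$. Take $K_1=n_0+K_2$. ∎

For the error bounds we take $t_*=0$. Let $B_\ell$ be the least constant such that

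$$\Big|E\Big[\sum_{t<k\le t+\ell}g_k(X,Y_k)\ \Big|\ \mathcal F_t\Big]\Big|\le B_\ell\sqrt\ell\quad a.s.$$

for all $t\ge0$ and all centered sums frozen at $t$ with $|g_k|\le1$. Put

$$\Lambda_n=1+\sum_{j\ge0,\ 2^j<2n}B_{2^j}.$$

**LEMMA 2.4.** *If $\phi_{n_0}\le\eta<1$, then*

$$\Lambda_n\le C\exp\Big(3\sum_{2^j\le n}\phi_{2^j}^{1/2}\Big)\qquad\text{and}\qquad\Lambda_n\le C\Big(1+\sum_{k\ge1}\rho_k\Big)^{1/2}\log(2n).$$

**PROOF.** Let $\sigma_j$ be the supremum of the $L^2$ norms of centered sums of $2^j$ consecutive terms $g_k(Y_k)$ with $|g_k|\le1$. Some terms may be zero, so $\sigma_j$ also bounds shorter sums. We have $\sigma_j^2\le2^j(1+4\sum\rho_k)$. The second assertion now follows from Lemma 2.1.

For the first, put

$$m_j=2^{\lfloor j/3\rfloor},\qquad r_j=\phi_{m_j}^{1/2},\qquad R_j=\sum_{i<j}r_i.$$

We use Ibragimov's inequality [8]: if $A$ is $\mathcal A$-measurable and $B$ is $\mathcal B$-measurable, then $|\operatorname{Cov}(A,B)|\le2\phi(\mathcal A,\mathcal B)^{1/2}\|A\|_2\|B\|_2$. Halve a sum of $2^{j+1}$ terms, and delete the first $m_j-1$ terms of its second half. This gives

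$$\sigma_{j+1}\le\sqrt2(1+r_j)\sigma_j+m_j,\qquad\text{hence}\qquad\sigma_j\le C2^{j/2}e^{R_j}.$$

Now take a centered sum of $2^j$ terms frozen at $t$, with $|g_k|\le1$. Delete its first $m_j-1$ terms and call the remainder $T$. Let $\nu$ and $\nu_0$ be the conditional and unconditional laws of $(Y_k)_{k\ge t+m_j}$, the conditioning being on $\mathcal F_t$. With $X$ held fixed, $\int T\,d\nu_0=0$. The Schwarz inequality and Lemma 2.1 give

$$\Big|\int T\,d\nu\Big|\le(2\phi_{m_j})^{1/2}\Big(\int T^2\,d(\nu+\nu_0)\Big)^{1/2}\le2Kr_j(\sigma_j+1).$$

Thus $B_{2^j}\le2^{-j/6}+Cr_je^{R_j}$. Sum over $j$, using $r_je^{R_j}\le e^{R_{j+1}}-e^{R_j}$. ∎

## 3. Main results

Let $w_n:\mathcal S\to[0,\infty)$ be measurable functions. Fix $\lambda\in[0,1]$ and put $\psi(z)=(1+\|z\|)^\lambda$.

**ASSUMPTIONS.**

**(A1)** The $a_n$ are nonincreasing. There is an integrable $W\ge1$ such that $P(w_n(Y_n)>x)\le P(W>x)$ for all $n$ and $x$, and (1.2) holds.

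**(A2)** For some $p>1$, $\sum a_n^p<\infty$ and $\sup_nEw_n(Y_n)^p<\infty$.

**(B1)** $\|\Phi_n(\theta_n+z,y)\|\le w_n(y)\psi(z)$ for all $n,z,y$, where the $\theta_n\in H$ are constants.

**(B2)** There is a nonnegative, nondecreasing, concave function $\kappa$ with $\kappa(0+)=0$ such that, for all $n,x,x',y$,

$$\langle x-x',\Phi_n(x,y)-\Phi_n(x',y)\rangle\ge-w_n(y)\,\kappa(\|x-x'\|)\,\|x-x'\|.$$

**(B3)** For each $\varepsilon>0$ there is $\alpha>0$ such that, for all large $n$,

$$\langle z,M_n(\theta_n+z)\rangle\ge\alpha\|z\|\psi(z)\quad\text{whenever }\|z\|\ge\varepsilon.$$

**(B4)** $\|\theta_n-\theta_{n-1}\|=o(a_n)$.

**REMARKS.** (1) Conditions (A1) and (A2) are alternatives. Each implies that the $w_n(Y_n)$ are uniformly integrable and that

$$\sum_ne^{-c/a_n}<\infty\quad\text{for every }c>0.\tag{3.1}$$

For (A1), this follows from $q^*(v)\ge\log(1/v)$.

(2) For nonincreasing gains, (1.2) takes the following forms.

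- If $a_n=n^{-1/p}$ with $p\ge1$, it means $EW^p<\infty$. Indeed, Hardy's inequality gives $\|W^*\|_p\le p\|W\|_p$, while $q^*(v/2)\ge q(v)\log2$.
- If $W$ is bounded, it means $a_n\log n\to0$.
- If $W$ has Gaussian tails, so that $q(v)\asymp\sqrt{\log(e/v)}$, it means $a_n(\log n)^{3/2}\to0$.

(3) Condition (B2) allows the sum of a Hölder or Lipschitz map with constant $w_n(y)$ and an arbitrary monotone map. Discontinuous subgradients are therefore included. Stability is required only of the mean $M_n$, and the iterates are not assumed to be bounded.

(4) The linear theorem of [21] also permits slowly growing moments. Our assumptions do not cover that case.

We begin with a strong law in which the functions being averaged may be chosen by looking at the past. No compactness of the parameter set is required.

**THEOREM 3.1.** *Assume (C1), (C2), and one of (A1), (A2). Let $t_1<t_2<\cdots$ be integers such that $I_j=(t_j,t_{j+1}]$ satisfies $\sum_{k\in I_j}a_k\le1$. Let $\Xi_j$ be $\mathcal F_{t_j}$-measurable, and let the measurable functions $f_k$ satisfy $|f_k(x,y)|\le w_k(y)$. Put $\bar f_k(x)=Ef_k(x,Y_k)$. Then*

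$$\max_{r\in I_j}\Big|\sum_{t_j<k\le r}a_k\{f_k(\Xi_j,Y_k)-\bar f_k(\Xi_j)\}\Big|\longrightarrow0\quad a.s.$$

**PROOF.** We may assume $t_1\ge t_*$. Fix $R\ge1$ and put $V_k=w_k(Y_k)1\{w_k(Y_k)>R\}$. We prove two claims.

(I) The conclusion holds if $|f_k|\le R$.

(II) $\limsup_j\sum_{k\in I_j}a_kV_k\le K_1\sup_kEV_k$ almost surely.

Apply (I) to $f_k1\{w_k\le R\}$ and (II) to the remainder. The upper limit in the theorem is then at most $(K_1+1)\sup_kEV_k$. By uniform integrability, this tends to zero as $R\to\infty$.

*Proof of (I).* Fix $\varepsilon\in(0,1)$, and put $L=(1+L_\varepsilon)/\varepsilon$ and $b_j=\max_{I_j}a_k$. For large $j$ we have $Lb_j\le1$. Cut $I_j$ into at most $2/(Lb_j)$ consecutive blocks, each with $\sum a_k\le2Lb_j$.

In each block, consider the largest absolute partial sum of the centered terms. It lies in $[0,4RLb_j]$. By Lemmas 2.1 and 2.2, its mean given the past of the block is at most

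$$2KR(2\varepsilon Lb_j+L_\varepsilon b_j+b_j)=6KR\varepsilon Lb_j.$$

By Azuma's inequality, the sum of these block maxima exceeds $(12KR+1)\varepsilon$ with probability at most

$$\exp\{-\varepsilon^2/(64R^2Lb_j)\}.$$

These probabilities are summable by (3.1). The Borel–Cantelli lemma proves (I).

*Proof of (II).* Fix $\varepsilon\in(0,1)$. First let $\mathcal N$ be any set of indices such that, for some $p>1$, the numbers

$$s_j=\sum_{k\in I_j\cap\mathcal N}E\min\{1,(a_kV_k)^p\}$$

are summable. Intervals with $s_j=0$ contribute nothing. For the others, apply Lemma 2.3 to $U_k=a_kV_k1_{\mathcal N}(k)$, $k\in I_j$, with

$$u_l=\big(2s_j/(\beta\gamma^l)\big)^{1/p}.$$

Let $J$ be the number of $l\ge0$ with $u_l\le\varepsilon$. The hypothesis of the lemma follows from Markov's inequality. Moreover,

$$\sum_{l<J}u_l\le\frac{\varepsilon}{1-\gamma^{1/p}},\qquad\gamma^J\le\frac{2s_j}{\beta\varepsilon^p}.$$

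Since $\varepsilon$ is arbitrary, the Borel–Cantelli lemma gives

$$\limsup_j\sum_{k\in I_j\cap\mathcal N}a_k(V_k-K_1EV_k)\le0\quad a.s.\tag{3.2}$$

Under (A2), we take all indices for $\mathcal N$, and (II) is proved.

Under (A1), the sets $\mathcal L_i=\{k:2^{-i-1}<a_k\le2^{-i}\}$, $i\in\mathbb Z$, are intervals. Call $\mathcal L_i$ *short* if it has at most $2^{i+1}$ elements, and *long* otherwise. We have

$$\sum_i2^{i+1}E\min(1,4^{-i}W^2)\le8EW.$$

Hence (3.2) applies, with $p=2$, to the union $\mathcal N$ of the short intervals.

A long interval has $\sum a_k>1$, so it cannot be contained in $I_j$. Consequently $I_j$ meets at most two long intervals. Let $I=I_j\cap\mathcal L_i$ be such an intersection, with $m\ge1$ elements. Apply Lemma 2.3 to $U_k=a_kV_k$, $k\in I$, with

$$v_l=\frac{\beta\gamma^l}{2m},\qquad u_l=2^{-i}q(v_l).$$

Its hypothesis follows from stochastic domination. Let $J$ be the least nonnegative integer with $2^{-i}q^*(v_{J+1})>\varepsilon$. Since $q$ is nonincreasing,

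$$q(v_l)\log(1/\gamma)\le q^*(v_{l+1})-q^*(v_l),$$

and so $\sum_{l<J}u_l\le\varepsilon/\log(1/\gamma)$. Also $v_{J+1}\le P(2^{-i}W^*>\varepsilon)$, which gives

$$\gamma^J\le\frac2{\beta\gamma}\sum_{k\in I}P(a_kW^*>\varepsilon/2).$$

The intersections $I$ are disjoint, so these bounds are summable by (1.2). Thus (3.2) also holds for the complement of $\mathcal N$, and (II) follows. ∎

**THEOREM 3.2.** *Assume $\sum a_n=\infty$, one of (A1), (A2), and all of (B1)–(B4), (C1), (C2). Then the procedure (1.1) satisfies*

$$\|X_n-\theta_n\|\longrightarrow0\quad a.s.$$

**PROOF.** Put $Z_n=X_n-\theta_n$ and $\bar w=1+\sup_nEw_n(Y_n)$. Fix $\varepsilon\in(0,1)$, and take $\alpha$ from (B3) for $\varepsilon/2$. Choose $r\in(0,\varepsilon/4]$, and then $h>0$, so that

$$2\bar w\{2\kappa(2r)+3r\}\le\alpha/8,\qquad5\bar wh\le r^2,\qquad200\bar w^2h\le\alpha\varepsilon.$$

Since $a_n\to0$ and $\sum a_n=\infty$, the large indices can be cut into intervals $I_j=(t_j,t_{j+1}]$ with $h_j=\sum_{I_j}a_k\in[h/2,h]$. All statements below hold almost surely for all large $j$. Theorem 3.1 and (B4) give

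$$\sum_{I_j}a_kw_k(Y_k)\le2\bar wh_j,\qquad\sum_{I_j}\|\theta_k-\theta_{k-1}\|=o(1).\tag{3.3}$$

Write $z=Z_{t_j}$, $\psi=\psi(z)$ and $z_k=X_{k-1}-\theta_k$. If $\|z'-z\|\le\psi$, then $\psi(z')\le2\psi$. Induction on $k$, using (B1) and (3.3), therefore shows that

$$\max(\|z_k-z\|,\|Z_k-z\|)\le5\bar wh_j\psi\le r^2\psi\qquad(k\in I_j).\tag{3.4}$$

Suppose that $\|z\|\ge\varepsilon$, so that $\psi\le2\|z\|/\varepsilon$. Put $e=z/\|z\|$ and $z^\circ=z-r\psi e$. Then $z^\circ$ is a positive multiple of $e$, and $\|z\|/2\le\|z^\circ\|\le\|z\|$. Define

$$f_k(z,y)=\psi^{-1}\langle e,\Phi_k(\theta_k+z^\circ,y)\rangle,$$

and set $f_k(z,y)=0$ for $\|z\|<\varepsilon$. By (B1), $|f_k|\le w_k$. By (B3), $\bar f_k(z)\ge\alpha/2$ when $\|z\|\ge\varepsilon$. Theorem 3.1 with $\Xi_j=Z_{t_j}$ shows that in this case

$$\sum_{I_j}a_kf_k(z,Y_k)\ge\alpha h_j/2-o(1).\tag{3.5}$$

Let $d_k=\Phi_k(\theta_k+z_k,Y_k)-\Phi_k(\theta_k+z^\circ,Y_k)$. Then $\|d_k\|\le3w_k(Y_k)\psi$ and $\|z_k-z^\circ\|\le2r\psi$. Concavity gives $\kappa(2r\psi)\le\psi\kappa(2r)$. Since $r\psi e=(z_k-z^\circ)-(z_k-z)$, condition (B2) and (3.4) imply

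$$\langle e,d_k\rangle\ge-\{2\kappa(2r)+3r\}\,w_k(Y_k)\,\psi.$$

Together with (3.3) and (3.5), this shows that $\delta=Z_{t_{j+1}}-z$ satisfies $\langle e,\delta\rangle\le-\alpha h_j\psi/4$. Hence, by (3.4),

$$\|Z_{t_{j+1}}\|\le\|z\|+\langle e,\delta\rangle+\frac{\|\delta\|^2}{2\|z\|}\le\|z\|-\frac{\alpha h_j\psi}{8}\le\|z\|-\frac{\alpha h}{16}.$$

So $\|Z_{t_j}\|$ decreases by a fixed amount whenever it is at least $\varepsilon$. When it is at most $2\varepsilon$, the displacement in (3.4) is at most $3r^2\le\varepsilon$. It follows that $\limsup\|Z_n\|\le3\varepsilon$. Let $\varepsilon\to0$ along a sequence. ∎

The next theorem shows that exponential mixing does not allow (1.2) to be weakened.

**THEOREM 3.3.** *Let $W\ge1$ be integrable, let the $a_n$ be nonincreasing, and suppose that (1.2) fails. Then there are a stationary Markov chain $Y_n$ with $\phi_n\le2^{-n}$ and a real function $\xi$ with the following properties. The variable $\xi(Y_n)$ has mean zero, $|\xi(Y_n)|$ has the law of $W$, and the procedure with $\Phi_n(x,y)=x-\xi(y)$ satisfies*

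$$\limsup|X_n|>0\quad a.s.$$

*This procedure satisfies (B1)–(B4) with $\theta_n=0$, $\lambda=1$ and $w_n=|\xi|$.*

**PROOF.** Let $Y_n=(\zeta_n,s_n)\in(0,1)\times\{-1,1\}$. With probability $1/2$ the chain moves to $(\zeta_n/2,s_n)$. Otherwise it is renewed, by drawing a uniform point of $[1/2,1)\times\{-1,1\}$.

The uniform law is invariant, and we start from it. Coupling at the first renewal gives $\phi_n\le2^{-n}$. Put $\xi(\zeta,s)=s\,q(\zeta)$. Then $|\xi|\ge1$, and every assertion except divergence is immediate.

Choose $\varepsilon$ for which the series (1.2) diverges, and put $E_n=\{a_nq^*(\zeta_n)>\varepsilon\}$. For $j<k$ we have $\operatorname{Cov}(1_{E_j},1_{E_k})\le2^{j-k}P(E_j)$. The variance of $\sum_{k\le n}1_{E_k}$ is thus at most three times its mean, and the mean tends to infinity. By Chebyshev's inequality, infinitely many $E_n$ occur almost surely.

Take a large $n$ for which $E_n$ occurs, and let $m\le n$ be the last renewal time. The signs $s_m,\dots,s_n$ agree, and the intervals $[\zeta_k,2\zeta_k)$, $m\le k\le n$, cover $[\zeta_n,1)$. Hence $q^*(\zeta_n)\le\sum_{k=m}^nq(\zeta_k)$, and

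$$T:=\Big|\sum_{k=m}^na_k\xi(Y_k)\Big|=\sum_{k=m}^na_kq(\zeta_k)>\varepsilon.$$

Also $\sum_{k=m}^na_k\le T$. Summing the recursion from $m$ to $n$ gives

$$T\le|X_n|+|X_{m-1}|+\sum_{k=m}^na_k|X_{k-1}|\le(2+T)\sup_{k\ge m-1}|X_k|.$$

Since $m\to\infty$ with $n$, we obtain $\limsup|X_n|\ge\varepsilon/(2+\varepsilon)$. ∎

**REMARK.** Neither dependence condition can be omitted from Theorem 3.2. Take $\Phi_n(x,y)=x-y$ and $a_n=n^{-1/2}$.

If all the $Y_n$ equal one fair random sign, then $\phi_n=1/2$ and $X_n$ converges to that sign. Thus the constant $1/2$ in (C2) is sharp.

For (C1), concatenate independent blocks, the $j$-th of which consists of all nonempty products of $\lceil\log_2(j+1)\rceil$ independent fair signs. Then $\rho_n=0$ for all $n\ge1$. The $j$-th block is identically $1$ with probability at least $1/(2j+2)$, so this happens infinitely often. The sums of $a_n$ over the blocks are bounded away from zero. Hence $X_n\not\to0$ almost surely.

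We turn to error bounds. Let $\mathcal K\subset H$ be closed and convex, with projection $\Pi$. Let $f$ be a measurable loss such that $f(\cdot,y)$ is convex on $\mathcal K$ and has a measurable subgradient $\Phi(x,y)$ with $\|\Phi\|\le G$. Starting from $X_0\in\mathcal K$, define

$$X_k=\Pi(X_{k-1}-a\Phi(X_{k-1},Y_k)),\qquad\bar X_n=\frac1n\sum_{k=0}^{n-1}X_k.\tag{3.6}$$

**THEOREM 3.4.** *Let the $Y_k$ be identically distributed, with $\phi_{n_0}<1$. Suppose that $F(x)=Ef(x,Y_1)$ is finite on $\mathcal K$ and has a minimizer $\theta$. Then, for all $a>0$ and $n\ge1$,*

$$EF(\bar X_n)-F(\theta)\le\frac{\|X_0-\theta\|^2}{an}+21aG^2\Lambda_n^2.\tag{3.7}$$

*In particular, with $a=n^{-1/2}$ the left side is*

1. *$O(n^{-1/2})$ if $\sum_j\phi_{2^j}^{1/2}<\infty$;*
2. *at most $n^{-1/2+o(1)}$ if $\phi_n\to0$;*
3. *$O(n^{-1/2}\log^2n)$ if $\sum\rho_n<\infty$.*

**PROOF.** The three special cases follow from (3.7) and Lemma 2.4.

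To prove (3.7), normalize so that $F(\theta)=0$. Put $D=\|X_0-\theta\|$, $\Lambda=\Lambda_n$, $f_k=f(\cdot,Y_k)$ and $h_k=F-f_k$. Extend the iterates by setting $X_s=\theta$ for $s<0$. Convexity gives, for every $x\in\mathcal K$ and $k\ge1$,

$$\|X_k-x\|^2\le\|X_{k-1}-x\|^2+2a\{f_k(x)-f_k(X_{k-1})\}+a^2G^2.\tag{3.8}$$

Let $N$ be the power of two in $[n,2n)$. For $\ell=1,2,4,\dots,N$, define

$$R_\ell=\frac1\ell\sum_{i=1}^\ell\sum_{k=1}^nEh_k(X_{k-i}),\qquad V_\ell=\frac1\ell\sum_{t=0}^{n-1}E\|X_t-X_{t-\ell}\|^2,$$

and put $V=\max_\ell V_\ell$. Here $R_\ell$ measures the bias caused by dependence, and $V_\ell$ measures the motion of the iterates. We bound each in terms of the other.

*Bound for the bias.* Put

$$Q_\ell=\frac1\ell\sum_{t=0}^{n-1}E\sum_{t<k\le(t+\ell)\wedge n}\{h_k(X_t)-h_k(X_{t-\ell})\}.$$

The inner sum is centered and frozen at $t$. Its terms are bounded by $2G\|X_t-X_{t-\ell}\|$. The definition of $B_\ell$ and the Schwarz inequality give $|Q_\ell|\le2GB_\ell\sqrt{nV_\ell}$.

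Substituting $t=k-i$ shows that $R_\ell-R_{2\ell}=Q_\ell/2$ for $\ell<N$. Also $R_N=Q_N$, because $Eh_k(\theta)=0$. Consequently

$$|R_\ell|\le2G\Lambda\sqrt{nV}\quad\text{for every }\ell.\tag{3.9}$$

*Bound for the motion.* For $-\ell\le s<n$, sum (3.8) with $x=X_s$ over $k\in(s,s+\ell]\cap[1,n]$. We obtain

$$\|X_{(s+\ell)\wedge n}-X_s\|^2\le D^21\{s<0\}+\sum_k\big[2a\{f_k(X_s)-f_k(X_{k-1})\}+a^2G^2\big].$$

Sum over $s$, divide by $\ell$ and take expectations. Each $k\in[1,n]$ occurs exactly $\ell$ times. Since $F\ge0=F(\theta)$, we have

$$\sum_{k=1}^nF(X_{k-i})\le\sum_{k=1}^nF(X_{k-1})\qquad(i\ge1).$$

Writing $f_k=F-h_k$, we therefore get

$$V_\ell\le D^2+a^2G^2n+2a(R_1-R_\ell).$$

By (3.9), $V\le D^2+a^2G^2n+8aG\Lambda\sqrt{nV}$. Hence $\sqrt V\le D+9aG\Lambda\sqrt n$, and (3.9) yields

$$R_1\le2G\Lambda D\sqrt n+18aG^2\Lambda^2n\le\frac{D^2}{2a}+20aG^2\Lambda^2n.$$

Finally, summing (3.8) with $x=\theta$ gives

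$$\sum_{k=1}^nEF(X_{k-1})\le\frac{D^2}{2a}+\frac{aG^2n}2+R_1.$$

Jensen's inequality completes the proof. ∎

**COROLLARY 3.5.** *In Theorem 3.4, suppose also that $F(x)-F(\theta)\ge\frac\mu2\|x-\theta\|^2$ on $\mathcal K$, where $\mu>0$. Run (3.6) in stages $i=1,2,\dots$. Stage $i$ uses the next $2^i$ observations and the gain $8/(\mu2^i)$, and for $i\ge2$ it starts from the average of the previous stage. At the end of any stage, after $n$ observations in total, the stage average has expected excess risk at most $672\,G^2\Lambda_n^2/(\mu n)$.*

**PROOF.** The constants $B_\ell$ are uniform in the starting time. The proof of (3.7) thus applies to each stage, with $D^2$ replaced by its expectation. The expected excess risks $e_i$ of the completed stages satisfy

$$e_i\le e_{i-1}/4+168\,G^2\Lambda_n^2/(\mu2^i).$$

The Lipschitz and growth conditions give $e_0\le2G^2/\mu$. Induction yields $e_i\le336\,G^2\Lambda_n^2/(\mu2^i)$. At the end of stage $i$ we have $n<2^{i+1}$. ∎

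## 4. Applications

Throughout this section the training sequence $Y_n=(Z_n,\Delta_n)$ satisfies (C1) and (C2).

**I. Pattern classification in a changing environment.** Theorem 4.1 of [21] follows finitely many coefficients of a discriminant function that changes by $o(1/n)$ per step. Theorem 3.2 allows infinitely many features, a nonsmooth loss and much faster change.

Let $\Delta_n\in\{-1,1\}$, let $\varphi$ be a measurable feature map into $H$ with $\|\varphi\|\le1$, and let $\mu>0$. Let $\theta_n$ minimize

$$F_n(x)=E\big(1-\Delta_n\langle x,\varphi(Z_n)\rangle\big)_++\tfrac\mu2\|x\|^2.$$

Consider the procedure

$$X_n=(1-\mu a_n)X_{n-1}+a_n\Delta_n\varphi(Z_n)\,1\{\Delta_n\langle X_{n-1},\varphi(Z_n)\rangle<1\}.$$

**THEOREM 4.1.** *Suppose that the $a_n$ are nonincreasing, $\sum a_n=\infty$, $a_n\log n\to0$ and $\|\theta_n-\theta_{n-1}\|=o(a_n)$. Then $\|X_n-\theta_n\|\to0$ almost surely.*

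**PROOF.** The first term of $F_n$ is 1-Lipschitz, so $\|\theta_n\|\le1/\mu$. Thus (B1) holds with $\lambda=1$ and $w_n=2+\mu$, and (A1) follows from Remark (2). The update map $\Phi_n$ is a subgradient of a convex function, which gives (B2). Finally,

$$\langle z,M_n(\theta_n+z)\rangle\ge F_n(\theta_n+z)-F_n(\theta_n)\ge\tfrac\mu2\|z\|^2,$$

which gives (B3). Apply Theorem 3.2. ∎

In particular, every given drift of order $o(1/\log n)$ can be followed with a suitable gain.

**II. Recovery of an unknown function.** Let the pairs $(Z_n,\Delta_n)$ be identically distributed, with $\Delta_n$ real, and let $\varphi$ take values in $R^N$. Consider

$$X_n=X_{n-1}-n^{-1/p}\{\langle X_{n-1},\varphi(Z_n)\rangle-\Delta_n\}\varphi(Z_n),\qquad p\ge1.$$

**THEOREM 4.2.** *Suppose that $\|\varphi(Z_1)\|^2$ and $|\Delta_1|\,\|\varphi(Z_1)\|$ have finite $p$-th moments, and that $A=E[\varphi(Z_1)\otimes\varphi(Z_1)]$ is positive definite. Then*

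$$X_n\longrightarrow\theta=A^{-1}E[\Delta_1\varphi(Z_1)]\quad a.s.$$

**PROOF.** Take $\theta_n=\theta$, $\lambda=1$ and

$$w_n(z,\delta)=1+(1+\|\theta\|)\|\varphi(z)\|^2+|\delta|\,\|\varphi(z)\|.$$

Then (B1) holds, and (A1) follows from Remark (2). The map $\Phi_n$ is monotone in $x$, and $M_n(x)=A(x-\theta)$. Hence (B2)–(B4) hold, and Theorem 3.2 applies. ∎

For $p=1$ this gives the conclusion of Theorem 4.2 of [21] under only the moments needed to write down the normal equations, and with $\rho_n\to0$ in place of $\sum\rho_n^{1/2}<\infty$.
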